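# Deflated ADMM and the Complexity of Splitting under Matrix Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the second function in the cost is smooth and strongly convex with condition number $\kappa$, the alternating direction method of multipliers (ADMM) can be tuned to gain a digit of accuracy every $O(\sqrt\kappa)$ iterations. This paper determines what replaces $\sqrt\kappa$ when the curvature of that function, which need not be quadratic, lies between two known matrices $0\prec M\preceq L$. Let $\nu$ be the largest $k$ for which the $k$th largest eigenvalue of $L$ is at least $k^2$ times the $k$th smallest eigenvalue of $M$. A deflated ADMM with one fixed penalty is derived which reaches accuracy $\varepsilon$ in $O(\nu\log(\kappa/\varepsilon))$ iterations. For every pair $(M,L)$ with $\nu$ above a universal constant, and for small $\varepsilon$, this is optimal up to a universal factor among deterministic methods that access the first function through ADMM subproblems with scalar penalties. Randomised methods can gain at most a factor $O(\log\nu)$. The bounds count subproblems and do not include the arithmetic performed between them.

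## I. INTRODUCTION

The alternating direction method of multipliers (ADMM) solves a structured convex problem through a sequence of simpler subproblems [1]. It is considered here for the model

$$\text{minimize}\quad f_1(x)+f_2(Ax),\qquad x\in\mathbb R^n, \tag{1}$$

with closed proper convex functions $f_1,f_2$ and an $m\times n$ matrix $A$. The method accesses $f_1$ only through the subproblem

$$x\in\arg\min_{x}\Big\{f_1(x)+\langle\lambda,Ax\rangle+\frac c2\|Ax-z\|^2\Big\}, \tag{2}$$

where $c>0$ is the penalty parameter. The purpose of acceleration is to reduce the number of times that (2) must be solved.

Pejcic and Jones [2] obtained an accelerated ADMM from the accelerated Douglas-Rachford (DR) splitting of [3]. It requires $f_2$ to be quadratic with Hessian $P\succ0$, and the penalty to be below the smallest eigenvalue of $P$. Their heuristic extension to larger penalties can diverge. This raises the question of how fast any method built on (2) can be for a given $P$, with the penalty and the extrapolation left free.

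The standard answers involve only the extreme curvatures. A tuned relaxed ADMM contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per iteration, where $\kappa$ is the condition number, and this estimate is tight [4]. Recent sharp rates for Peaceman-Rachford splitting [5] and for proximal gradient methods [6] are also expressed through scalar curvature bounds. For gradient oracles, the dimension has been taken into account as well [7], [8].

Much more is known for linear problems. Conjugate gradients benefit from isolated eigenvalues [9], which can also be removed by deflation [10], and the complexity of intersecting two affine subspaces is known for every set of principal angles [11]. These results rest on polynomial approximation, which is unavailable for a general $f_1$. The closest nonlinear results exploit a small dimension. A proximal step in a metric modified by rank $r$ reduces to an $r$-dimensional equation [12], and cutting planes on a small block of variables can be combined with a first-order method on a large block (see [13] and its references).

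This paper answers the question for every spectrum, and without the quadratic assumption. Let $\mathcal F(M,L)$, with $0\prec M\preceq L$, be the class of functions $f_2$ for which $f_2(z)-\frac12z'Mz$ and $\frac12z'Lz-f_2(z)$ are convex. Denote the eigenvalues of $L$ by $\ell_1\ge\dots\ge\ell_m$ and those of $M$ by $\mu_1\le\dots\le\mu_m$. Put $\kappa=\ell_1/\mu_1$, and define the *spectral index*

$$\nu=\max\{k\le m:\ \ell_k\ge k^2\mu_k\}. \tag{3}$$

It satisfies $1\le\nu\le\min\{m,\sqrt\kappa\}$ and can be far below both numbers. For the equally spaced spectra used in the experiments of [2], it is $O(m^{1/3})$ however large $\kappa$ is.

The main result, Theorem 1, states that for $\nu$ above a universal constant and $\varepsilon\le\kappa^{-6}$, the number of subproblems (2) that a deterministic method needs in the worst case is

$$\Theta\big(\nu\log(1/\varepsilon)\big),$$

with constants independent of $M$, $L$ and the dimension. Randomisation can save at most a factor $O(\log\nu)$. The upper bound uses a single penalty $c\ge\mu_1$, which lies outside the range admitted in [2]. The method has to know $M$ and $L$, and it computes moments of log-concave densities, whose cost is not counted.

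Several ideas are borrowed. The method is related to the centre of gravity method [7] and to its thickened versions [14], and it is analysed with a Gaussian comparison measure, as in online Bayesian learning [15]. The deterministic lower bound is a resisting oracle [7], in which nearly tight constraints are frozen as in discrepancy theory [16]. The randomised bound uses the rotational invariance technique for matrix-vector queries [17], [18].

Section II collects the tools. Section III derives the method, and Section IV proves the lower bounds and the main theorem. Section V evaluates the index on examples, and Section VI concludes.

## II. THEORETICAL TOOLS

### A. ADMM as DR splitting

**Assumption 1.** *The minimum in (2) is always attained, and there is a triple $(x^*,z^*,\lambda^*)$ with $z^*=Ax^*$, $\lambda^*\in\partial f_2(z^*)$ and $-A'\lambda^*\in\partial f_1(x^*)$.*

A *sweep* at a point $v\in\mathbb R^m$ consists of

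$$z=\arg\min_z\Big\{f_2(z)-\langle v,z\rangle+\frac c2\|z\|^2\Big\},\qquad \lambda=v-cz, \tag{4}$$

followed by (2). Its *residual* is $g=c(z-Ax)$. The optimality conditions of the two subproblems are

$$\lambda\in\partial f_2(z),\qquad -A'(\lambda-g)\in\partial f_1(x). \tag{5}$$

Hence $g$ controls both the primal and the dual infeasibility, and $g=0$ means that (1) is solved. Classical ADMM is the DR iteration $v\leftarrow v-g$ [19]. Write $v^*=\lambda^*+cz^*$. The following inequality is standard.

**Lemma 1.** *Under Assumption 1, every sweep satisfies*

$$\langle g,v-v^*\rangle\ge\|g\|^2+c\langle z-z^*,\lambda-\lambda^*\rangle. \tag{6}$$

*Proof:* By (5) and the monotonicity of $\partial f_1$, there holds $\langle g-(\lambda-\lambda^*),\,c(z-z^*)-g\rangle\ge0$. Expansion gives (6). $\square$

### B. Log-concave densities

Marginals of a log-concave density are log-concave [20]. By Borell's lemma [21], there is a universal $C_0$ such that every real random variable $Y$ with a log-concave density satisfies $\mathbb E\exp\big(|Y|/(C_0\mathbb E|Y|)\big)\le2$. The relative entropy $\mathrm{KL}(\cdot\|\cdot)$ is nonnegative, is additive over products, and does not increase under marginalisation. Define the convex function

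$$\psi(t)=t+|t|/2 .$$

**Lemma 2.** *There is a universal $\tau\in(0,1)$ such that, if $Y$ has a log-concave density, $\mathbb EY=0$ and $s=\mathbb E|Y|\le\tau$, then $\log\mathbb Ee^{-\psi(Y)}\le-s/4$.*

*Proof:* Taylor's formula gives $e^{-\psi(t)}\le1-\psi(t)+\frac98t^2e^{|t|/2}$. For $s\le1/C_0$, Borell's lemma gives $\frac98\mathbb E[Y^2e^{|Y|/2}]\le C_1s^2$ with a universal $C_1$. Therefore $\mathbb Ee^{-\psi(Y)}\le1-s/2+C_1s^2$, which is at most $1-s/4$ for small $s$. $\square$

### C. Vectors on which many linear forms are small

**Lemma 3.** *Let $\Phi$ be a linear map from a Euclidean space of dimension $d\ge1$ to $\mathbb R^N$, with Frobenius norm at most $F$.*

*(a) For each integer $T\ge1$, there is a subspace of codimension at most $T$ on which $\|\Phi y\|\le F\|y\|/\sqrt T$.*

*(b) There is a unit vector $y$ with $\|\Phi y\|_\infty\le3F/d$.*

*Proof:* For (a), remove the $T$ leading right singular vectors. For (b), it may be assumed that $\Phi$ is injective. By Vaaler's theorem [22], each $d$-dimensional central section of $[-1,1]^N$ has volume at least $2^d$. The product of the singular values of $\Phi$ is at most $(F/\sqrt d)^d$, so the set $\{y:\|\Phi y\|_\infty\le1\}$ has volume at least $(2\sqrt d/F)^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. The set therefore contains a point of norm at least $2d/(F\sqrt{2\pi e})\ge d/(3F)$. $\square$

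## III. DEFLATED ADMM

The method needs $f_2$ to be well conditioned only outside a known subspace.

**Assumption 2.** *A subspace $U\subset\mathbb R^m$ of dimension $r$, a penalty $c>0$ and a number $q\in(0,1]$ are given such that, with $\Pi$ the orthogonal projector on $U^\perp$,*

$$c\langle\Delta z,\Delta\lambda\rangle\ge\frac q4\|\Pi(\Delta\lambda+c\Delta z)\|^2 \tag{7}$$

*for every difference $(\Delta z,\Delta\lambda)$ of two points in the graph of $\partial f_2$.*

**Proposition 1.** *Every $f_2\in\mathcal F(M,L)$ satisfies Assumption 2 with $r\le2\nu$ and $q=1/(\nu+1)$, for a subspace $U$ and a penalty $c\in[\mu_1,\ell_1]$ that depend only on $M$ and $L$.*

*Proof:* If $\nu=m$, take $U=\mathbb R^m$ and $c=\mu_1$. Otherwise, let $U$ be spanned by the eigenvectors belonging to $\ell_1,\dots,\ell_\nu$ and to $\mu_1,\dots,\mu_\nu$, and let $c=\sqrt{\mu_{\nu+1}\ell_{\nu+1}}$. Then $M\succeq\mu_{\nu+1}\Pi$ and $L^{-1}\succeq\Pi/\ell_{\nu+1}$, while (3) gives $\mu_{\nu+1}/c=c/\ell_{\nu+1}>q$.

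Strong monotonicity and cocoercivity of $\nabla f_2$ bound $\langle\Delta z,\Delta\lambda\rangle$ from below by $\Delta z'M\Delta z$ and by $\Delta\lambda'L^{-1}\Delta\lambda$. Thus

$$c\langle\Delta z,\Delta\lambda\rangle\ge q\max\{\|\Pi c\Delta z\|^2,\|\Pi\Delta\lambda\|^2\},$$

which implies (7). $\square$

The method maintains a log-concave probability density $p$ on $\mathbb R^m$, representing what is known about $v^*$, and a scale $\sigma$. Given $R\ge\|v^*\|$, $R>0$, it starts from $\sigma=R$ and the Gaussian density $p=\mathcal N(0,R^2I)$. With $T=\lceil128/(\tau q)\rceil$, one iteration is as follows.

1. Perform a sweep at the mean $v$ of $p$. Stop if $g=0$.
2. Set $a=g/\|g\|$, $s=\int|\langle a,y-v\rangle|\,p(y)\,dy$ and $b=\max\{s,4\sigma\}/\tau$. Replace $p$ by the probability density proportional to
$$p(y)\exp\big(-\psi(\langle a,y-v\rangle/b)\big).$$
3. Call the iteration *serious* if $s<4\sigma$ and $\|g\|\le2\sigma$, and *null* otherwise.
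4. A *phase* ends once it contains $T$ serious iterations. Let $\bar w$ be the average of $\Pi v$ over them, and let $p_U$ be the marginal of $p$ on $U$. Replace $p$ by the product of $p_U$ with $\mathcal N(\bar w,\sigma^2I/4)$ on $U^\perp$, and then halve $\sigma$.

Step 4 restarts the well conditioned directions but keeps the information gathered on $U$. The density remains positive and log-concave throughout. Progress is measured by

$$D=\mathrm{KL}\big(\mathcal N(v^*,\sigma^2I)\,\big\|\,p\big).$$

**Lemma 4.** *Under Assumptions 1 and 2, the increase of $D$ is at most*

- *$-\tau/8$ in Step 2 of a null iteration;*
- *$\tau/8-\tau q\|\Pi(v-v^*)\|^2/(64\sigma^2)$ in Step 2 of a serious iteration;*
- *$r\log2+2\|\bar w-\Pi v^*\|^2/\sigma^2$ in Step 4, where $\sigma$ is the scale before halving.*

*Proof:* Put $\gamma=\langle a,v-v^*\rangle$. By (6) and (7),

$$\gamma\ge\|g\|+\frac{q\|\Pi(v-v^*)\|^2}{4\|g\|}. \tag{8}$$

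Under $\mathcal N(v^*,\sigma^2I)$, the variable $\langle a,y-v\rangle$ equals $\sigma\xi-\gamma$ with $\xi$ standard normal. Lemma 2 bounds the logarithm of the normalising constant in Step 2 by $-s/(4b)$. The increase of $D$ is therefore at most

$$\mathbb E\,\psi\Big(\frac{\sigma\xi-\gamma}{b}\Big)-\frac s{4b}\le\frac{2\sigma-2\gamma-s}{4b}.$$

If $s\ge4\sigma$, this is at most $-\tau/8$. If $s<4\sigma$, it is at most $(\tau/8)(1-\gamma/\sigma)$. The first two claims now follow from (8), using its first term when $\|g\|>2\sigma$ and its second term when $\|g\|\le2\sigma$.

Let $u^*=v^*-\Pi v^*$. After Step 4, the potential equals

$$\mathrm{KL}\big(\mathcal N(u^*,\sigma^2I/4)\,\|\,p_U\big)+2\|\bar w-\Pi v^*\|^2/\sigma^2 .$$

Since $-\log p_U$ is convex, Jensen's inequality shows that its mean under $\mathcal N(u^*,\sigma^2I/4)$ is at most its mean under $\mathcal N(u^*,\sigma^2I)$. The entropies of these two Gaussians differ by $r\log2$. The first term is thus at most $\mathrm{KL}(\mathcal N(u^*,\sigma^2I)\|p_U)+r\log2\le D+r\log2$. $\square$

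**Proposition 2.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. There is a universal constant $C$ with the following properties.*

*(a) Under Assumption 2, deflated ADMM performs a sweep with $\|g\|\le\varepsilon R$ within $C(r+1/q)\log(1/\varepsilon)$ iterations.*

*(b) If $f_2\in\mathcal F(M,L)$, $\nabla f_2(0)=0$ and $\|z^*\|\le1$, it finds $z$ with $\|z-z^*\|\le\varepsilon$ within $C\nu\log(\kappa/\varepsilon)$ iterations.*

*Proof:* Initially $D\le1/2$. By convexity, the sum of $\|\Pi(v-v^*)\|^2$ over the serious iterations of a phase is at least $T\|\bar w-\Pi v^*\|^2$. Since $\tau qT/64\ge2$, the quadratic terms gained in these iterations pay for the quadratic term of Step 4. At any time during the first $J$ phases, the number $N_0$ of null iterations so far therefore satisfies

$$0\le D\le\tfrac12+J(T\tau/8+r\log2)-N_0\tau/8 .$$

Hence these phases take at most $J(2T+6r/\tau)+4/\tau$ iterations. A serious iteration of phase $J$ has $\|g\|\le2^{2-J}R$, which proves (a).

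For (b), use Proposition 1 and $R=2\ell_1\ge\|v^*\|$. By (6),

$$c\mu_1\|z-z^*\|^2\le\|g\|\,(\ell_1+c)\|z-z^*\|,$$

so $\|z-z^*\|\le4\kappa^2\|g\|/R$. Apply (a) with accuracy $\varepsilon/(4\kappa^2)$. $\square$

The bound in (a) does not depend on the size of the deflated eigenvalues at all. The condition $\nabla f_2(0)=0$ in (b) is a normalisation, since a linear term can be moved into $f_1$.

## IV. LOWER BOUNDS

A *method* is now any procedure that knows $A$, $M$, $L$ and the whole function $f_2$, and learns about $f_1$ only by *calls* to (2). It may choose $z$, $\lambda$ and the scalar $c>0$ adaptively for each call, and it finally outputs an arbitrary point $\hat z$. An instance is *admissible* if it satisfies Assumption 1 and the hypotheses of Proposition 2(b).

Let $N_{\rm det}(\varepsilon)$ be the least number of calls with which a deterministic method guarantees $\|\hat z-z^*\|\le\varepsilon$ on all admissible instances. Define $N_{\rm rand}(\varepsilon)$ in the same way for randomised methods that succeed with probability at least $2/3$.

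### A. Reduction to two eigenspaces

**Lemma 5.** *If $1\le k\le\nu/2$, there is a matrix $P$ with $M\preceq P\preceq L$ that has $k$ eigenvalues at most $\mu_\nu$ and $k$ eigenvalues at least $\ell_\nu$.*

*Proof:* Let $S$ be spanned by the eigenvectors of $M$ belonging to $\mu_1,\dots,\mu_k$. Let $G=(L-M)^{1/2}$, let $\Pi_{GS}$ be the orthogonal projector on $GS$, and put $P=L-G\Pi_{GS}G$. Then $M\preceq P\preceq L$, and $P$ agrees with $M$ on $S$, which gives the small eigenvalues. Since $L-P$ has rank at most $k$, the $k$th largest eigenvalue of $P$ is at least $\ell_{2k}\ge\ell_\nu$. $\square$

All hard instances have $A=I$ and $f_2(z)=\frac12z'Pz$. A call then returns

$$\mathrm{prox}_{f_1/c}(v)=\arg\min_x\Big\{f_1(x)+\frac c2\|x-v\|^2\Big\}$$

at a query point $v$ chosen by the method. Dividing the cost by $\sqrt{\mu_\nu\ell_\nu}$ only rescales the penalties. It can thus be assumed that $P$ has orthogonal invariant subspaces $E_-$ and $E_+$ of dimension $k$ with

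$$P\preceq I/\nu\ \text{ on }E_-,\qquad P\succeq\nu I\ \text{ on }E_+ . \tag{9}$$

The function $f_1$ will be $+\infty$ outside $E=E_-\oplus E_+$, so queries and outputs can be projected on $E$. The components of $y\in E$ are denoted by $y_-$ and $y_+$.

### B. Deterministic methods

Here $f_1$ is the indicator function of a polytope, so a call is a projection whatever the penalty. The difficulty is that the number of calls is unbounded while the dimension is fixed. New directions can be orthogonal only to the recent answers, and the older answers have to be protected by slack.

Let $\nu\ge80$, $k=\lfloor\nu/2\rfloor$, $T=\lfloor k/40\rfloor$, $\eta=1/100$ and $\theta=1/2000$. Define a norm and its dual by

$$[y]^2=\|y_-\|^2/k+\|y_+\|^2,\qquad [y]_*^2=k\|y_-\|^2+\|y_+\|^2 .$$

An answer $z_t$ to a query $v_t$ creates a *record* $(z_t,w_t)$, with $w_t=v_t-z_t$, and the halfspace $\{z:\langle w_t,z-z_t\rangle\le0\}$. Records are *consistent* if every answer lies in every such halfspace.

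The calls are grouped into phases of length $T$. Each phase starts with a candidate solution $o$ and a scale $\sigma$, which define

$$Q=\Big\{y:\ [y]\le\frac{\sigma}{4\sqrt k},\ \ |\langle Po,y\rangle|\le\frac{\sigma^2}4\Big\},$$

$$a_t=\langle w_t,z_t-o\rangle,\qquad b_t=\langle Po,z_t-o\rangle .$$

The pair $(o,\sigma)$ is *safe* if the records are consistent and each record created $i\ge1$ phases earlier satisfies, with $\eta_t=2^{1-i}\eta$,

$$\max_{y\in Q}\langle w_t,y\rangle\le\eta_ta_t,\qquad \sigma[z_t-o]+\sigma^2\le\eta_tb_t . \tag{10}$$

**Lemma 6.** *If $(o,\sigma)$ is safe, any $T$ successive queries can be answered so that $(o+\Delta,\theta\sigma)$ is safe for some $\Delta$ with $\|\Delta\|\le\sqrt{10T}\,\sigma$ and $\|\Delta_-\|=3\sqrt T\,\sigma$. If all $T$ queries equal $v$, then also $\Delta_-\perp v-o$.*

*Proof:* By homogeneity, take $\sigma=1$. The index $t$ refers to records of earlier phases, and $u$ to those of the present phase. Start from $\Delta=0$. For each query, unit vectors $e\in E_-$ and $h\in E_+$ are chosen, and $\Delta$ is increased by

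$$\delta=3e+P^{-1}h .$$

*Step 1: choice of $e$ and $h$.* Define the linear forms

$$\alpha_t(y)=\langle w_t,y\rangle/a_t,\qquad \beta_t(y)=\langle z_t-o,y\rangle/b_t .$$

If $a_t=0$, then $w_t=0$ by (10), and $\alpha_t$ is taken to be zero. Let $\Phi(y)$ list all the numbers $\alpha_t(y)$ and $\beta_t(Py)$. By (10),

$$|\alpha_t(y)|\le4\sqrt k\,\eta_t[y]\quad\text{for } y\perp Po,\qquad |\beta_t(y)|\le\eta_t[y]_* , \tag{11}$$

and $\sum_t\eta_t^2\le\frac43T\eta^2$. Given the query $v$ and the current $\Delta$, impose the following linear conditions.

(i) $e\perp Po$ and $h\perp o,Po$. Then $e$, $h$ and $P^{-1}h$ are all orthogonal to $Po$.

(ii) On the subspaces in (i), the bounds (11) show that the maps $e\mapsto\Phi(3e)$ and $h\mapsto\Phi(P^{-1}h)$ have Frobenius norms at most $14\eta\sqrt T$ and $2\eta\sqrt T$. Restrict $e$ and $h$ as in Lemma 3(a), so that $\|\Phi(\delta)\|\le16\eta$.

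(iii) $\Phi(e)$ and $\Phi(P^{-1}h)$ are orthogonal to $\Phi(\Delta)$, and vanish in every coordinate in which $\Phi(\Delta)$ has modulus at least $16\eta$.

(iv) $e$ and $h$ are orthogonal to $v-o$, $\Delta$ and $P\Delta$.

(v) For each earlier record $u$ of this phase, $e\perp w_u,\ z_u-o,\ P(z_u-o)$ and $h\perp w_u,\ P^{-1}w_u,\ z_u-o$.

By induction, (ii) and (iii) give $\|\Phi(\Delta)\|^2\le T(16\eta)^2$, so at most $T$ coordinates are frozen in (iii). They also give

$$\|\Phi(\Delta)\|_\infty\le32\eta \tag{12}$$

throughout the phase.

Each of $e$ and $h$ is subject to at most $5T+3\le k/5$ conditions. By (11), the maps $h\mapsto(\alpha_t(h))_t$ and $e\mapsto(\beta_t(e))_t$ have Frobenius norms at most $4\eta\sqrt{4kT/3}\le0.8k\eta$ on the remaining subspaces. Lemma 3(b) provides unit vectors with $|\alpha_t(h)|,|\beta_t(e)|\le3\eta$ for all $t$. Together with (11), this yields

$$|\alpha_t(h-e)|\le7\eta,\qquad|\beta_t(h-e)|\le4\eta . \tag{13}$$

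From now on, $\Delta$ includes the increment $\delta$. After $j\le T$ increments, (iv) gives $\|\Delta_-\|^2=9j$ and $\|P\Delta_+\|^2=j$. By (9), $\|\Delta\|^2\le10T$ and

$$\Delta'P\Delta\le\tfrac14,\qquad[\Delta]\le\tfrac12,\qquad[P\Delta]_*\le\tfrac14\sqrt k . \tag{14}$$

The last assertion of the lemma also follows from (iv).

*Step 2: the answer.* Put $Z_0=o+\Delta+Q$ and $Z_1=Z_0+h-e$. The answer $z$ is the projection of $v$ on the convex hull of $Z_0$, $Z_1$ and all previous answers.

By (10), (12) and (13), $\alpha_t(y-o)\le40\eta\le1$ for $y\in Z_0\cup Z_1$. Both sets therefore lie in the halfspace of each record $t$. The halfspace of a record $u$ contains the set $Z_0$ used at its creation, and by (v) it contains the present $Z_0$ and $Z_1$. Hence $z$ lies in all previous halfspaces. The new halfspace contains all previous answers, so the records remain consistent.

*Step 3: slack of the new answer.* Define the affine functions

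$$B(y)=\langle P(o+\Delta),y-o\rangle,\qquad S(y)=\langle e-h,y-o\rangle .$$

It is shown by induction that every answer of this phase satisfies

$$B(z)\ge\tfrac12,\qquad[z-o]\le3+B(z). \tag{15}$$

The points generating the convex hull have the following properties.

- For an answer $z_u$, condition (v) leaves $B(z_u)$ unchanged and gives $S(z_u)=0$. Thus (15) persists.
- For an answer $z_t$, (12) and (13) show that $B$ and $B+S$ are at least $(1-36\eta)b_t\ge[z_t-o]+1$.
- For $y\in Q$, (14) gives $|\langle P(o+\Delta),y\rangle|\le5/16$, and also $|\langle e-h,y\rangle|\le1/2$. Moreover,
$$\langle P(o+\Delta),\Delta\rangle\ge0,\quad\langle P(o+\Delta),h-e\rangle\ge1-\tfrac3k,\quad\langle e-h,\Delta\rangle\ge3-\tfrac1k .$$
Hence $B\ge-\frac12$ and $S\ge2$ on $Z_0$, while $B\ge\frac12$ and $S\ge0$ on $Z_1$. On both sets, $[\,\cdot-o]\le2$.

The second inequality of (15) and the inequality $B+S\ge\frac12$ thus hold at all generators, and by convexity at $z$.

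Write $z$ as a convex combination of generators. If no weight is placed on $Z_0$, then $B(z)\ge\frac12$ directly. Otherwise $z$ can be moved in the direction $h-e$ within the hull, so $\langle v-z,h-e\rangle\le0$. By (iv), this says $S(z)\le0$, and again $B(z)\ge\frac12$.

*Step 4: end of the phase.* Mark the quantities belonging to $(o+\Delta,\theta)$ by a tilde. For $y\in\tilde Q$, (14) gives $|\langle Po,y\rangle|\le\theta^2/4+\theta/16\le\theta/4$, so $\tilde Q\subset\theta Q$. For every answer $z$, (14) also gives

$$\tilde b\ge B(z)-\tfrac14,\qquad\theta[z-\tilde o]+\theta^2\le\theta([z-o]+1).$$

For an old record, (12) and $b_t\ge100$ imply $\tilde a_t\ge a_t/2$ and $\tilde b_t\ge b_t/2$. Hence (10) holds with the factor $2\theta\eta_t\le\eta_t/2$.

For a new record, Step 2 gives $\tilde a_u\ge\max_{y\in Q}\langle w_u,y\rangle$. By (15), $[z_u-o]+1\le9B(z_u)\le18\tilde b_u$. Hence (10) holds with the factor $18\theta\le\eta$. $\square$

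**Proposition 3.** *Let $\nu\ge80$ and $T=\lfloor\nu/80\rfloor$. For every deterministic method making at most $N$ calls, there is an admissible instance, with $A=I$, $f_2$ quadratic and $f_1$ the indicator function of a polytope, on which*

$$\|\hat z-z^*\|\ge\tfrac34\cdot2000^{-\lceil N/T\rceil}.$$

*Proof:* With no records, $o=0$ and $\sigma=1/(4\sqrt T)$ are safe. Apply Lemma 6 for $J=\lceil N/T\rceil$ phases, adding arbitrary queries if necessary. Once the output $\hat z$ is known, run one more phase with all queries equal to $\hat z$.

Let $o$ be the final candidate, and let $X$ be the convex hull of $o$ and all the answers. By (10), every $a_t$ and $b_t$ is nonnegative. Consistency and $a_t\ge0$ show that each answer is the projection of its query on $X$. The inequalities $b_t\ge0$ show that $o$ minimises $\frac12z'Pz$ on $X$.

Thus $z^*=o$, and $\|z^*\|\le\sqrt{10}/(4(1-\theta))\le1$. The orthogonality in the last phase gives $\|\hat z-z^*\|\ge\|\Delta_-\|=\frac34\theta^J$. $\square$

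### C. Randomised methods

The preceding polytope depends on the method, so a different construction is needed against randomisation. It consists of nested random quadratics, each hidden near the minimiser of the previous problem.

Let $k=\lfloor2^{-14}\nu\rfloor$ and assume $k\ge400$. Fix a unit vector $b\in E_-$. For a subspace $V\subset E$ with orthogonal projector $\Pi_V$, put

$$H_V=\nu^{-1}\Pi_V+\nu(I-\Pi_V),\qquad y_V=(P+H_V)^{-1}b .$$

Note that $\|y_V\|\le\nu$.

**Lemma 7.** *Let $V$ be uniformly distributed among the subspaces of $E$ of dimension $k+1$. If a procedure applies $\Pi_V$ to at most $k/129$ adaptively chosen vectors, the probability that one of these vectors is within $\nu^{-3}$ of $y_V$ is at most $1/4$.*

*Proof:* Define

$$\Psi(\zeta)=2\langle b,\zeta\rangle-\nu\|\zeta_+\|^2-\nu\|\zeta-\Pi_V\zeta\|^2 .$$

Let $\mathcal E$ be the event that $\Psi\ge1$ at one of the chosen vectors. It is determined by the transcript. Its probability is compared for uniform $V$ of dimensions $k+1$ and $k$.

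In dimension $k+1$, the intersection $V\cap E_-$ is almost surely a line, spanned by a uniformly distributed unit vector $e\in E_-$. With probability at least $15/16$, there holds $\langle b,e\rangle^2\ge1/(256k)$. In that case (9) gives

$$\Psi(y_V)\ge\max_\zeta\{2\langle b,\zeta\rangle-\zeta'(P+H_V)\zeta\}\ge\frac\nu2\langle b,e\rangle^2\ge2 .$$

Within distance $1$ of $y_V$, $\|\nabla\Psi\|\le2+4\nu(\nu+1)\le\nu^3$. The probability in the lemma is therefore at most $\Pr_{k+1}(\mathcal E)+1/16$.

In dimension $k$, represent $V^\perp$ as the range of a matrix with independent standard Gaussian $k\times k$ blocks $G_-$ and $G_+$. Then $b=b_1+b_2$, where $b_1=-G_+G_-^{-1}b\in E_+$ and $b_2\in V^\perp$. Consequently,

$$\max\Psi\le(\|b_1\|^2+\|b_2\|^2)/\nu=(2\|b_1\|^2+1)/\nu .$$

The variable $\|b_1\|^2$ is distributed as a ratio $\chi^2_k/\chi^2_1$. Each of the events $\chi_k^2>16k$ and $\chi_1^2<1/256$ has probability at most $1/16$, and outside them $\max\Psi<1$. Hence $\Pr_k(\mathcal E)\le1/8$.

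It remains to compare the transcripts. The projector is known on the span $W$ of the previous vectors and their images, and $W$ is invariant under it. Each new vector $\zeta$ can therefore be taken to be a unit vector in $W^\perp$. After $t$ such products, $W$ almost surely meets each of $V$ and $V^\perp$ in dimension $t$. By rotational invariance, $V\cap W^\perp$ is conditionally uniform in $W^\perp$.

The next product is thus $\beta\zeta+\sqrt{\beta(1-\beta)}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $W$ and $\zeta$, independent of $\beta$. With $a=(k-t)/2$, the law of $\beta$ is $\mathrm{Beta}(a,a)$ in dimension $k$ and $\mathrm{Beta}(a+\frac12,a-\frac12)$ in dimension $k+1$. By the symmetry of the first law, its relative entropy with respect to the second is

$$\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\log\frac a{a-\frac12}\le\frac1{k-t-1},$$

where $\Gamma(a+\frac12)^2\le a\Gamma(a)^2$ was used. The sum over all products is at most $1/128$. By the chain rule and Pinsker's inequality, the transcripts differ by at most $1/16$ in total variation. The three contributions add up to $1/4$. $\square$

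**Proposition 4.** *Let $k=\lfloor2^{-14}\nu\rfloor\ge400$ and $T=\lfloor k/400\rfloor$, and let $J\ge1$ be an integer. If $\varepsilon\le\frac12\nu^{-10J}$, then $N_{\rm rand}(\varepsilon)\ge JT/2$.*

*Proof:* *Step 1: the instance.* Draw independent subspaces $V_1,\dots,V_J$ as in Lemma 7. Put $H_0=I$, $H_j=H_{V_j}$ and $\rho_j=\nu^{-10j}$. Finite convex functions $\varphi_j$ on $E$ are constructed with the following property. If $o_j$ minimises $\varphi_j+f_2$, then $\varphi_j$ is quadratic with Hessian $H_j$ on the closed ball $B_j$ with centre $o_j$ and radius $\rho_j$. Start from $\varphi_0=\frac12\|z\|^2$ and $o_0=0$.

Given $\varphi_{j-1}$, write $y=z-o_{j-1}$ and $\rho=\rho_{j-1}$. On $B_{j-1}$, the function is an affine part with gradient $-Po_{j-1}$ plus $q_1(y)=\frac12y'H_{j-1}y$. The affine part is kept, and $q_1$ is modified twice.

First, let $q_2(y)=\nu\|y\|^2-\delta$ with $\delta=\rho^2/(16\nu^3)$. Replace $q_1$ by $q_3=(\max\{q_1^*,q_2^*\})^*$, where the star denotes the conjugate. There holds

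$$\frac{\|w\|^2}{2\nu}\le q_1^*(w)\le\frac{\nu\|w\|^2}2,\qquad q_2^*(w)=\frac{\|w\|^2}{4\nu}+\delta .$$

If $\|y\|>\rho/2$, then $q_1^*>q_2^*$ at $w=H_{j-1}y$, and so $q_3(y)=q_1(y)$. If $\|y\|\le\rho/\nu^4$, then $q_2^*>q_1^*$ at $w=2\nu y$, and so $q_3(y)=q_2(y)$. Since convexity is a local property, the resulting function $\tilde\varphi_{j-1}$ is convex. It does not depend on $V_j$.

Second, write $y=\sigma\zeta$ with $\sigma=\rho/\nu^7$. On $\|\zeta\|<\nu^3$, replace the term $\nu\|y\|^2$ by $\sigma^2h_j(\zeta)$, where

$$h_j(\zeta)=\max\big\{\nu\|\zeta\|^2,\ \tfrac12\zeta'H_j\zeta-\langle b,\zeta\rangle+\nu^4\big\}.$$

The first term is the larger for $\|\zeta\|\ge\nu^2$, so the result $\varphi_j$ is convex. The second term is the larger for $\|\zeta\|\le\nu+1$. Therefore $o_j=o_{j-1}+\sigma y_{V_j}$, the ball $B_j$ is $\{\|\zeta-y_{V_j}\|\le\nu^{-3}\}$, and $\varphi_j$ has the required property.

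The balls are nested, and $\varphi_J=\varphi_j$ outside $B_j$. The instance $f_1=\varphi_J$ has $z^*=o_J\in B_0$ and is admissible.

*Step 2: simulation of a call.* Proximal maps are local in the following sense. If two convex functions agree on an open set and the proximal point of one lies in that set, then their proximal points coincide.

Suppose that $V_1,\dots,V_{j-1}$ and $\Pi_{V_j}b$ are known. To answer a call to $\varphi_j$, first use the formula valid on $\|\zeta\|<\nu^3$ as if it held everywhere. This means minimising $h_j(\zeta)+\frac c2\|\zeta-\zeta_0\|^2$ for a known $\zeta_0$. The span of $\zeta_0$, $b$, $\Pi_{V_j}\zeta_0$ and $\Pi_{V_j}b$ is invariant under $H_j$, and projection on it does not increase this objective. One product with $\Pi_{V_j}$ thus determines the minimiser.

If the minimiser has $\|\zeta\|<\nu^3$, it gives the answer. Otherwise, locality shows that the answer lies where $\|\zeta\|>\nu^2$, and it equals the answer for the known function $\tilde\varphi_{j-1}$. In both cases, spend a second product on the $\zeta$-coordinate of the answer. Including $\Pi_{V_j}b$, a sequence of $T$ calls costs $2T+1\le k/129$ products.

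*Step 3: progress.* Append to a method with $N$ calls one final call at $\hat z$ with $c=2\|P\|/\rho_J$. Since $z^*=\mathrm{prox}_{f_1/c}(z^*-Pz^*/c)$ and the proximal map is nonexpansive, success implies that this last answer lies in $B_J$.

Fix the random seed. Let $t_0=1$, and for $j\ge1$ let $t_j$ be the index of the first call whose answer lies in $B_j$, or $\infty$ if there is none. By locality, $t_j$ and the queries up to that index are the same as in the run against $\varphi_j$. They depend only on $V_1,\dots,V_j$.

Condition on $V_1,\dots,V_{j-1}$, and simulate up to $T$ calls to $\varphi_j$, starting with call $t_{j-1}$. Lemma 7 gives

$$\Pr(t_j<t_{j-1}+T)\le1/4 .$$

By Markov's inequality, with probability at least $1/2$ fewer than $J/2$ of these events occur, and then $t_J\ge1+JT/2$. This remains true after averaging over the seed. Success has probability at least $2/3$ and implies $t_J\le N+1$. Hence $N\ge JT/2$. $\square$

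The following theorem collects the results.

**Theorem 1.** *There are universal constants $C$ and $\nu_0$ such that the following holds in every dimension and for all matrices $0\prec M\preceq L$, with $\nu$ defined by (3). For $0<\varepsilon\le1/2$,*

$$N_{\rm rand}(\varepsilon)\le N_{\rm det}(\varepsilon)\le C\,\nu\log(\kappa/\varepsilon).$$

*If $\nu\ge\nu_0$ and $0<\varepsilon\le\nu^{-11}$, then*

$$N_{\rm det}(\varepsilon)\ge\frac{\nu\log(1/\varepsilon)}{C},\qquad N_{\rm rand}(\varepsilon)\ge\frac{\nu\log(1/\varepsilon)}{C\log\nu}.$$

*In particular, $N_{\rm det}(\varepsilon)=\Theta(\nu\log(1/\varepsilon))$ with universal constants whenever $\nu\ge\nu_0$ and $\varepsilon\le\kappa^{-6}$.*

*Proof:* The upper bound is Proposition 2(b). Proposition 3 gives

$$N_{\rm det}(\varepsilon)\ge\Big\lfloor\frac\nu{80}\Big\rfloor\Big(\frac{\log(3/(4\varepsilon))}{\log2000}-1\Big).$$

Proposition 4 applies with $J=\lfloor\log(1/(2\varepsilon))/(10\log\nu)\rfloor$, which is at least $\log(1/\varepsilon)/(22\log\nu)$. The last assertion follows from $\kappa\ge\nu^2$. $\square$

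## V. EXAMPLES

The test problems of [2] have $M=L=P$, with eigenvalues equally spaced between $1$ and $\kappa$. For these, $\ell_k/\mu_k\le\min\{\kappa,(m-1)/(k-1)\}$ when $k\ge2$, and $\ell_k/\mu_k\ge\frac14\min\{\kappa,m/k\}$ when $k\le m/2$. Hence

$$\nu=\Theta\big(\min\{\sqrt\kappa,\ m^{1/3}\}\big).$$

With $m=100$, the condition numbers $100$ and $500$ used in [2] both give $\nu=4$. The upper bound applies to every convex constraint set, including the boxes of [2]. The lower bounds use other functions $f_1$ and make no assertion about boxes.

For the discrete Dirichlet Laplacian on a cubic grid with $m$ points in a fixed dimension $d$, as in obstacle problems, the ratio $\ell_k/\mu_k$ has order $(m/k)^{2/d}$ for $k\le m/2$. Thus $\nu=\Theta(m^{1/(d+1)})$, whereas $\sqrt\kappa=\Theta(m^{1/d})$.

For arbitrary curvature bounds, the inequalities $\nu\ell_\nu\le\operatorname{tr}L$ and $\nu/\mu_\nu\le\operatorname{tr}M^{-1}$ give

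$$\nu\le\big(\operatorname{tr}L\cdot\operatorname{tr}M^{-1}\big)^{1/4}.$$

## VI. CONCLUSION

For known matrix curvature bounds on the second function, the number of ADMM subproblems needed per digit at high accuracy is governed by the spectral index (3). A deflated ADMM attains this order with a fixed penalty and without a quadratic assumption. When the index exceeds a universal constant, no deterministic choice of extrapolations, restarts or scalar penalties improves on it by more than a constant factor in the worst case.

The constants obtained are large, and the method has not been tested numerically. It uses exact moments of log-concave densities, and replacing these by inexpensive linear algebra is the main step towards a practical version. It also remains open whether randomisation can actually gain the factor $\log\nu$ that Theorem 1 permits.
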